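# Sampling Complexity of Path Integral Methods from One Chernoff Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path integral controllers estimate the optimal input by a cost-weighted average of random perturbations, so their reliability depends on the number of simulated trajectories. Yoon, Tao, Kim, Hovakimyan and Voulgaris bounded the error for non-negative costs and Gaussian perturbations by treating the numerator and denominator of this average separately. Under the same assumptions, we give a short proof that clears the denominator and applies one Chernoff bound. It yields a purely additive error bound whose risk decays exponentially and never exceeds the original risk. The original error interval needs a sign correction, since it can be empty as printed. We prove that the corrected interval holds with the original constants and risks. It coincides with the printed interval whenever the component of the optimal control is at least the additive tolerance.

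## I. Introduction

A controller with access to a simulator can try many perturbed inputs and favor those that lead to cheap trajectories. The path integral (PI) method [1] makes this idea precise by expressing the optimal control as a ratio of two expectations over random trajectories. It needs no derivatives, and its simulations run in parallel, which has made it practical for tasks such as aggressive driving [2].

In an implementation, both expectations are replaced by Monte Carlo (MC) averages. The main result of Yoon et al. [3, Proposition 1] relates the resulting error to the number of samples and the expected trajectory cost, for general nonlinear dynamics. This paper gives a simpler proof of that result and corrects its statement.

### A. Relevant Research and Contribution

The argument in [3] bounds the denominator by Hoeffding's inequality. It bounds the numerator by Chebyshev's inequality and a formula for the variance of a product, and then multiplies two error intervals. Patil et al. [4] obtain logarithmic dependence on the input dimension in the linear quadratic case by using exponential bounds for both averages. The closest recent result is that of Yoon and Kim [5, Lemma 2]. They concentrate the denominator, concentrate the numerator, and estimate the perturbed quotient, reaching an exponential confidence bound with an unspecified constant. Finite-sample bounds also appear in [6], for bounded inputs and costs, and in the convergence analysis of [7]. General self-normalized averages are studied in [8], [9].

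Our bound on the control error needs no event for the denominator, no variance calculation, and no estimate of a perturbed quotient. It follows from a short lemma and one use of Markov's inequality. The two auxiliary MC bounds of [3] play no part in it, and we recover each in one sentence.

The statement in [3] requires two clarifications, both justified by counterexamples in Section IV.

1. Its endpoints must take account of signs.
2. Its interval does not follow, sample by sample, from the accuracy of the two MC averages. We prove that the sign-corrected interval nevertheless holds with the probability that this implication would have given.

The tools are classical. Clearing the denominator of a ratio is Fieller's device [10], the exponential moment method is Chernoff's [11], and bounding an exponential by its chord is Hoeffding's [12]. Lemma 1 below is an elementary relative of a theorem of Bobkov, Nayar and Tetali [13] on sub-Gaussian restricted measures. Their theorem has better dependence on the mass of the restriction but an unspecified constant, and we do not use it.

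## II. Preliminaries

### A. Notations

We write $[\mathbf a]_i$ for the $i$th entry of a vector and $\|\mathbf a\|$ for its Euclidean norm. A superscript $(n)$ labels the $n$th of $N$ independent samples. Logarithms are natural.

### B. Path Integral Methods

A trajectory $\tau$ is simulated under a given nominal control $\mathbf u_t\in\mathbb R^m$ with independent perturbations $\delta_t\sim\mathcal N(\mathbf 0,\mathbf I)$. For a parameter $\lambda>0$, its cost and weight are

$$
S=\phi(\mathbf x_T)+\sum_{t=0}^{T-1}q(\mathbf x_t,t)\Delta t,\qquad w=e^{-S/\lambda}.
$$

Fix a time $t$, and set $\mu=\mathbb E[w]$ and $\mathbf b=\mathbb E[w\delta_t]/\mu$. The discrete-time PI optimal control and its MC estimate are

$$
\mathbf u_t^*=\mathbf u_t+\mathbf b,\qquad
\hat{\mathbf u}_t^*=\mathbf u_t+\frac{\sum_{n=1}^N w^{(n)}\delta_t^{(n)}}{\sum_{n=1}^N w^{(n)}}. \tag{1}
$$

As in [3], we omit the constant gain $1/\sqrt{\Delta t}$, which only rescales the error. The dynamics enter only through $w$, whose dependence on $\delta_t$ is arbitrary.

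### C. Monte Carlo Integration of Expectation

The two averages considered in [3] are

$$
\hat E_1=\frac1N\sum_{n=1}^N w^{(n)},\qquad
\hat E_2=\frac1N\sum_{n=1}^N\frac{w^{(n)}\delta_t^{(n)}}{\mu}.
$$

Let $\bar g$ be the average of $N$ independent copies of a scalar random variable $g$. Chebyshev's inequality bounds $\mathbb P\{|\bar g-\mathbb E[g]|\ge\epsilon\}$ by $\operatorname{Var}(g)/(N\epsilon^2)$. If $g\in[0,1]$, Hoeffding's inequality [12] bounds it by $2e^{-2N\epsilon^2}$. These two facts are needed only for part (c) of Proposition 1.

## III. Results

### A. Sampling complexity with the expectation of the cost

We work under the two assumptions of [3].

**Assumption 1.** The tolerance $\epsilon_1$ satisfies $0<\epsilon_1<\mu$.

**Assumption 2.** The costs $\phi$ and $q$ take values in $[0,\infty)$, so that $0<w\le1$.

For $\epsilon_2>0$, the relative tolerance and the risks used in [3] are

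$$
r=\frac{\epsilon_1}{\mu},\qquad
\rho_1=2e^{-N\epsilon_1^2},\qquad
\rho_2=\frac{1+\sqrt2}{N\epsilon_2^2}\,e^{2\mathbb E[S]/\lambda}.
$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $N\ge1$ and $\epsilon_2>0$, and let $J\subseteq\{1,\dots,m\}$ have $k\ge1$ elements.*

*(a) The error $\tilde{\mathbf u}=\hat{\mathbf u}_t^*-\mathbf u_t^*$ satisfies*

$$
\mathbb P\Big\{\max_{i\in J}|[\tilde{\mathbf u}]_i|\ge\epsilon_2\Big\}
\le 2\exp\Big(-\frac{N\mu^2\epsilon_2^2}{2k+\mu\epsilon_2^2}\Big)
\le\rho_1+k\rho_2. \tag{2}
$$

*(b) Put $L_i=[\mathbf u_t^*]_i-\epsilon_2$ and $U_i=[\mathbf u_t^*]_i+\epsilon_2$. With probability at least $1-\rho_1-k\rho_2$, every $i\in J$ satisfies*

$$
L_i-r|L_i|\le[\hat{\mathbf u}_t^*]_i\le U_i+r|U_i|. \tag{3}
$$

*When $[\mathbf u_t^*]_i\ge\epsilon_2$, this is exactly the inequality printed in [3]:*

$$
(1-r)\big([\mathbf u_t^*]_i-\epsilon_2\big)\le[\hat{\mathbf u}_t^*]_i\le(1+r)\big([\mathbf u_t^*]_i+\epsilon_2\big). \tag{4}
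$$

*(c) For every $i$,*

$$
\mathbb P\{|\hat E_1-\mu|\ge\epsilon_1\}\le\rho_1,\qquad
\mathbb P\{|[\hat E_2-\mathbf b]_i|\ge\epsilon_2\}\le\rho_2. \tag{5}
$$

*Proof.* We begin with an exponential moment bound for a single sample.

**Lemma 1.** *For every $\mathbf v\in\mathbb R^m$,*

$$
\mathbb E\big[w\,e^{\mathbf v^\top(\delta_t-\mathbf b)}\big]\le\mu\,e^{\|\mathbf v\|^2/(2\mu)}.
$$

*Proof of Lemma 1.* Let $c=\|\mathbf v\|^2/2$ and $y=\mathbf v^\top\delta_t-c$, so that $\mathbb E[e^y]=1$ and $\mathbb E[y]=-c$. Since $e^y-1-y\ge0$ and $w\le1$,

$$
\mathbb E[w(e^y-1-y)]\le\mathbb E[e^y-1-y]=c.
$$

Hence

$$
\mathbb E[we^y]\le\mu\big(1+\mathbf v^\top\mathbf b-c+c/\mu\big)\le\mu\,e^{\mathbf v^\top\mathbf b-c+c/\mu}.
$$

Multiply by $e^{c-\mathbf v^\top\mathbf b}$. ∎

Now put $W=\sum_n w^{(n)}$. Clearing the denominator in (1) gives a sum of independent terms:

$$
W\tilde{\mathbf u}=\sum_{n=1}^N w^{(n)}(\delta_t^{(n)}-\mathbf b).
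$$

Set $\theta=\mu\epsilon_2/k$ and $a=\theta\epsilon_2/2$. Let $\mathbf v$ have entries $\pm\theta$ on $J$ and zero elsewhere, so that $\|\mathbf v\|^2/(2\mu)=a$. By convexity, $e^{wz}\le1-w+we^z$ for all real $z$. Independence and Lemma 1 therefore give

$$
\mathbb E\big[e^{W(\mathbf v^\top\tilde{\mathbf u}-2a)}\big]
=\Big(\mathbb E\big[e^{w(\mathbf v^\top(\delta_t-\mathbf b)-2a)}\big]\Big)^N
\le(1-\mu+\mu e^{-a})^N. \tag{6}
$$

Averaged over the $2^k$ choices of signs, the random variable on the left becomes

$$
e^{-\theta\epsilon_2W}\prod_{i\in J}\cosh\big(\theta W[\tilde{\mathbf u}]_i\big).
$$

This is at least $1/2$ on the event in (2). By Markov's inequality and $1-e^{-a}\ge a/(1+a)$, that event has probability at most

$$
2(1-\mu+\mu e^{-a})^N\le2e^{-N\mu a/(1+a)}=2e^{-1/s},
\qquad s=\frac1{N\mu}+\frac{2k}{N\mu^2\epsilon_2^2}.
$$

This is the first inequality in (2).

It remains to compare constants. The derivative of $s\mapsto e^{-1/s}$ on $(0,\infty)$ is at most $\max_{z>0}z^2e^{-z}=4/e^2$. Thus

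$$
2e^{-1/s}\le2e^{-N\mu}+\frac{16}{e^2}\,\frac{k}{N\mu^2\epsilon_2^2}\le\rho_1+k\rho_2,
$$

because $\epsilon_1^2\le\mu$, $16/e^2<1+\sqrt2$, and $1/\mu\le e^{\mathbb E[S]/\lambda}$ by Jensen's inequality. This proves (a).

Part (b) follows because the interval in (3) contains $[L_i,U_i]$.

The first bound in (c) is Hoeffding's inequality for $w\in[0,1]$. The second is Chebyshev's inequality with $\operatorname{Var}(w[\delta_t]_i/\mu)\le\mathbb E\big[[\delta_t]_i^2\big]/\mu^2\le e^{2\mathbb E[S]/\lambda}$. ∎

**Remark 1.** The interval in (3) is the set of products of a number in $[1-r,1+r]$ and a number in $[L_i,U_i]$. Multiplying the lower endpoints together and the upper endpoints together, as in (4), is valid when $L_i\ge0$. The risk $\rho_1+k\rho_2$ is the union bound for the events in (5). Taking $k=1$ gives the statement for one coordinate, and $k=m$ gives it for all coordinates at once.

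**Remark 2.** The separate treatment of the two averages rests on the identity $\hat{\mathbf u}_t^*-\mathbf u_t=(\mu/\hat E_1)\hat E_2$. The condition $|\hat E_1-\mu|<\epsilon_1$ places the factor $\mu/\hat E_1$ between $1/(1+r)$ and $1/(1-r)$. The upper limit exceeds the value $1+r$ used in [3], and the factor multiplies only the correction to the nominal control. Repairing that argument directly therefore changes the interval. Part (a) avoids the issue because it has no multiplicative error.

### B. Required number of samples

The exponential bound in (2) can be solved for $N$.

**Corollary 1.** *Let Assumption 2 hold with $\kappa:=e^{\mathbb E[S]/\lambda}<\infty$, and let $\epsilon_2>0$ and $0<\rho<1$. If*

$$
N\ge\Big(\kappa+\frac{2\kappa^2}{\epsilon_2^2}\Big)\log\frac{2k}{\rho}, \tag{7}
$$

*then any $k$ prescribed coordinates all have absolute error less than $\epsilon_2$ with probability at least $1-\rho$.*

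*Proof.* The first inequality in (2) does not involve $\epsilon_1$. Apply it to each coordinate separately. Since $1/\mu\le\kappa$, condition (7) makes each risk at most $\rho/k$. Add these risks. ∎

## IV. Numerical Examples

The first two examples show why the statement of [3] has to be amended. The third compares sample sizes. All are direct calculations.

### A. A problem with zero cost

Take $m=1$ and $S\equiv0$. Then $\mu=1$, $\mathbf u_t^*=\mathbf u_t$, and $\tilde{\mathbf u}\sim\mathcal N(0,1/N)$. For $\mathbf u_t=-1$, $\epsilon_1=0.5$ and $\epsilon_2=0.1$, inequality (4) reads

$$
-0.55\le\hat{\mathbf u}_t^*\le-1.35.
$$

It never holds, although $\rho_1+\rho_2\to0$ as $N\to\infty$.

Requiring only $\mathbf u_t^*\ge0$ is not enough either. Take $\mathbf u_t=0$, $\epsilon_2=1$ and $N=100$, and let $\epsilon_1\uparrow1$. The probability that (4) fails tends to $1/2$, while $\rho_1+\rho_2$ tends to a number below $0.025$.

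### B. A one-step problem

Let $m=1$, $x_1=\delta_0$ and $\lambda=1$, with zero nominal control and zero running cost. Let the terminal cost be $0$ on $(0,3)$ and $\log10$ elsewhere. Then

$$
\mu=0.1+0.9\,\mathbb P\{0<\delta_0<3\}\approx0.549,\qquad
\mathbf u_0^*=\frac{0.9\,(1-e^{-9/2})}{\mu\sqrt{2\pi}}\approx0.647.
$$

Choose $\epsilon_1=\epsilon_2=0.5$, so that $\mathbf u_0^*\ge\epsilon_2$. With positive probability, all samples fall in $(3,4)$. In that case $\hat E_1=0.1$ and $0.54<\hat E_2<0.73$, so both averages are within tolerance. However, $\hat{\mathbf u}_0^*>3$, whereas the upper endpoint of (4) is less than $2.2$. Accuracy of the two averages therefore does not imply (4), even when the signs are favorable. This is why Proposition 1(b) is a probability statement.

### C. Use of the sampling complexity

The first aerial vehicle case in [3, Table I] uses $\epsilon_1=0.01$, $\epsilon_2=0.1$ and $\rho_1=\rho_2=0.05$. It reports $18444$ samples for the denominator and $5789$ for the numerator. The latter figure corresponds to $\kappa^2\approx1.199$. For one coordinate and the same total risk $\rho=0.1$, condition (7) asks for $722$ samples and leaves no multiplicative error.

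## V. Conclusion and Discussion

For non-negative costs and Gaussian perturbations, the sign-corrected sampling complexity result of [3] follows from one Chernoff bound applied after clearing the denominator. The proof keeps the original constants and risks. It also removes the multiplicative error and makes the required sample size logarithmic in the inverse risk and in the input dimension.

The factor $e^{2\mathbb E[S]/\lambda}$ remains in (7). It comes from Lemma 1 and Jensen's inequality, and it can be very conservative when the weights are small. We do not claim that this dependence is optimal. A sharper form of Lemma 1, in the direction of [13], would improve (6) directly.

## References

[1] H. J. Kappen, "Path integrals and symmetry breaking for optimal control theory," *J. Stat. Mech.*, P11011, 2005.

[2] G. Williams, P. Drews, B. Goldfain, J. M. Rehg, and E. A. Theodorou, "Aggressive driving with model predictive path integral control," *Proc. IEEE ICRA*, pp. 1433–1440, 2016.

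[3] H.-J. Yoon, C. Tao, H. Kim, N. Hovakimyan, and P. Voulgaris, "Sampling complexity of path integral methods for trajectory optimization," *Proc. American Control Conference*, pp. 3482–3487, 2022. arXiv:2203.10067.

[4] A. Patil, G. A. Hanasusanto, and T. Tanaka, "Discrete-time stochastic LQR via path integral control and its sample complexity analysis," *IEEE Control Systems Letters*, vol. 8, pp. 1595–1600, 2024.

[5] H.-J. Yoon and H. Kim, "Stochastic stability of nonlinear MPPI via contraction theory and control Lyapunov functions," arXiv:2607.06945, 2026.

[6] C. Lei, D. Nešić, and Y. Pu, "Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees," arXiv:2611.22142, 2026.

[7] C. Fiedler and G. Borghi, "Semi-global convergence and finite-sample error bounds for model predictive path integral control," arXiv:2611.26406, 2026.

[8] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: intrinsic dimension and computational cost," *Statistical Science*, vol. 32, pp. 405–431, 2017.

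[9] I. Kuzborskij and C. Szepesvári, "Efron–Stein PAC-Bayesian inequalities," arXiv:1909.01931, 2019.

[10] E. C. Fieller, "Some problems in interval estimation," *J. Roy. Statist. Soc. B*, vol. 16, pp. 175–185, 1954.

[11] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[13] S. Bobkov, P. Nayar, and P. Tetali, "Concentration properties of restricted measures with applications to non-Lipschitz functions," arXiv:1506.06174, 2015.
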